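\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newcommand{\E}{\mathrm{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PK}{\mathcal{P}_K}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\newcommand{\QED}{\hfill\ensuremath{\blacksquare}}
\newcommand{\head}[1]{\bigskip\noindent\textbf{#1}\par\nobreak\noindent}
\newcommand{\step}[1]{\medskip\noindent\underline{#1}\par\nobreak\noindent}

\begin{document}

\title{When do interim survival data determine the treatment effect\\ in the full study population?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At an early interim analysis the events come mainly from the frailest patients, and a significant log-rank test may say little about the others. We determine when such data suffice to estimate the treatment effect in the full population. The baseline hazard is unknown, and each arm has its own unknown frailty distribution, subject only to two moment bounds. The answer is given by a maturity index $M$: the maximum, over follow-up time, of the drop of the control survival curve times the logarithm of the number of patients with that much potential follow-up. For every sample size, accrual pattern and stopping rule, the best attainable width of a confidence interval for the effect at a given quantile decreases exponentially in $M$. For analyses at which the curves are still close to one, we find the exact threshold at which any given long-term effect can be excluded. In a trial with regular accrual that is analysed at the $d$th event, when the control curve has dropped by $v$, confidence intervals for the full-population effect can shrink to a point if and only if $v\log d\to\infty$. Otherwise, if enough heterogeneity is allowed for, not even the sign of the effect can be established. This remains so when the true hazards are exactly proportional and the power of the log-rank test tends to one.
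\end{abstract}

\section{Introduction}
Consider a randomized trial that compares a new treatment (arm $B$) with a control (arm $A$) on a survival outcome, with an interim analysis at the $d$th event. The power of the log-rank test is governed by $d$ (Schoenfeld, 1983). The same $d$ events can, however, represent half of the patients of a small trial or a few percent of the patients of a large one. In the second case they come mostly from the frailest patients, and a treatment that helps these patients may harm the others.

Jonker and Teerenstra (2023) draw attention to this problem. Following the European Medicines Agency, they call data mature if they make it ``feasible to estimate the treatment effect in the full study population''. They derive the asymptotic distribution of the Kaplan-Meier curves at follow-up time $\hat t-\delta$, where $\hat t$ is the calendar time of the analysis and $\delta>0$. One can thus predict how far the curves will have dropped. How far is far enough, and which $\delta$ should be used, is left to judgement. The main question of the present paper is the one in the definition itself: \emph{for which interim analyses can the effect in the full population be estimated?} In particular, can a large number of events make up for curves that have hardly dropped?

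Without any assumption, nothing can be learned about hazards beyond the longest follow-up. If proportional hazards are assumed, the problem is assumed away. Since the concern is heterogeneity between patients, we study the question in the frailty model (Vaupel et al., 1979), with no parametric form for the baseline hazard, the frailties or the individual treatment effects. We show that maturity at calendar time $t$ is measured by
\begin{equation}\label{M}
M(t)=\max_{0\le\delta\le t}\ \{1-S_A(t-\delta)\}\,\log^+ N(\delta),
\end{equation}
where $S_A$ is the control survival function and $N(\delta)$ is the number of patients per arm enrolled by time $\delta$. Sample size can therefore replace follow-up, but only through its logarithm. In an event-driven trial, halving the drop of the curve must asymptotically be paid for by \emph{squaring} the number of events. We also determine the exact threshold, constant included, that separates the long-term effects which early data can exclude from those which they cannot.

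Earlier work touches the question from three sides. In the literature on trials, van Houwelingen et al.\ (2005) advise that an interim analysis should have information over the whole time horizon of interest. Gebski et al.\ (2018) give criteria for how far a Kaplan-Meier curve can be trusted, and Pan and Cai (2026) design interim analyses for survival at a landmark time. These papers concern the observed range of follow-up. Yin et al.\ (2026) compute the loss of precision due to short follow-up when cohorts share an event-time distribution up to a speed parameter.

For frailty models, Elbers and Ridder (1982) prove identifiability when the frailty distributions in the groups agree up to a scale factor. Klaassen and Lenstra (2000) show that in the two-sample case this factor cannot be estimated uniformly at rate $\sqrt n$. In our model the two frailty distributions are unrelated and are not identifiable, but the comparison between the arms is.

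The closest mathematical result that we know is due to Brown and Grabovsky (2024). They show that two completely monotone functions which agree to relative precision $\eps$ on $[0,1]$ differ at $x>1$ by $\eps^{(2/\pi)\arcsin(1/x)+o(1)}$ in the worst case. In survival terms this corresponds to one arm, a known baseline hazard and equal follow-up for all patients. The constant $\pi$ in Theorem 3 has the same origin as their exponent. An extrapolation horizon of order $\log n$ is also known from the unseen species problem (Orlitsky et al., 2016). Our results go further in three ways. The baseline hazard is unknown, so that the function to be extrapolated is not a Laplace transform. The lower bounds hold at \emph{every} true distribution, including the exponential distributions used to plan trials. Finally, the threshold is found for each alternative separately and under arbitrary staggered entry.

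Section 2 describes the model and the aim. Section 3 contains the three theorems. Section 4 discusses their use in planning, and Section 5 concludes. The proofs are in the appendices.

\section{Notation and specific aim}
\subsubsection*{Notation}
A patient in arm $j\in\{A,B\}$ has an unobserved frailty $Z_j>0$. Given $Z_j$, the survival time $T_j$ has cumulative hazard $Z_j\Lambda(s)$ in follow-up time $s$. The baseline $\Lambda$ is an unknown continuous increasing bijection of $[0,\infty)$. The distribution function $F_j=1-S_j$ of $T_j$ is then
\begin{equation}\label{model}
F_j=\Phi_j\circ\Lambda,\qquad \Phi_j(z)=1-\E e^{-zZ_j}.
\end{equation}
No relation between the laws of $Z_A$ and $Z_B$ is assumed. The treatment may thus multiply each patient's hazard by a factor of its own, below or above one, which may depend in any way on the patient's frailty. The survival curves may cross. For $K>1$, let $\PK$ be the set of pairs $P=(F_A,F_B)$ that have a representation (\ref{model}) with
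\begin{equation}\label{mom}
\E Z_j^2<K,\qquad \E Z_j^{-1}<K,\qquad j=A,B .
\end{equation}
Constant frailties give proportional hazards. We write $P$ for the true pair and $Q=(F_A^Q,F_B^Q)$ for another one, and use the same letters for the corresponding probabilities.

The patients of arm $j$ enter at finitely many calendar times $0\le E_{j,1}\le E_{j,2}\le\cdots$ and have independent survival times $T_{j,1},T_{j,2},\ldots$. At calendar time $t$ the time $T_{j,i}$ is observed subject to censoring at $(t-E_{j,i})^+$. The entry times are fixed and arbitrary, except in Theorem 3, where they are random. Let $N_j(t)$ be the number of patients who have entered arm $j$ by time $t$, and let $N=\min(N_A,N_B)$. For the lower bounds we assume that the allocation is roughly balanced: for some $\rho\ge1$,
\begin{equation}\label{bal}
N_B(t)\le\rho\,\{N_A(t)+1\}\qquad\text{for all }t .
\end{equation}
The index $M(t)$ is defined by (\ref{M}), with $\log^+x=\log\max(x,1)$. It is continuous and nondecreasing in $t$.

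The analysis may take place at any finite stopping time $\tau$ of the accumulating data. A confidence interval based on the data at time $\tau$ is called \emph{valid} if it has coverage at least $1-\alpha$ under every member of $\PK$.

\subsubsection*{Specific aim}
We describe the treatment effect in the full population by the curve
\[
R_P(u)=F_B(F_A^{-1}(u))=\Phi_B(\Phi_A^{-1}(u)),\qquad 0\le u\le 1 .
\]
This is the fraction of treated patients who have had an event by the time that a fraction $u$ of the controls has had one. It determines every comparison of $F_A$ and $F_B$ that does not depend on the time scale. For example, the treatment increases the median if and only if $R_P(1/2)<1/2$. The probability that a treated patient outlives an independent control is
\[
\theta_P=P(T_B>T_A)=1-\int_0^1R_P(u)\,\rd u .
\]
At calendar time $t$ the Kaplan-Meier curves show $R_P$ only for $u\le F_A(t)$. The aim is to find out how much the data reveal about the rest of the curve, and about $\theta_P$.

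The following confidence set will turn out to be good enough. Let $e_k=\max(E_{A,k},E_{B,k})$, and let $\mathbb F_{j,k}$ be the empirical distribution function of $T_{j,1},\ldots,T_{j,k}$. At calendar time $t\ge e_k$ this function is known on $[0,t-e_k]$. With $\eps_k=\{\log(8k^2/\alpha)/(2k)\}^{1/2}$, define
\begin{equation}\label{C}
\mathcal C(t)=\Big\{Q\in\PK:\ \sup_{0\le s\le t-e_k}|\mathbb F_{j,k}(s)-F_j^Q(s)|<\eps_k\ \text{ for } j=A,B \text{ and } 1\le k\le N(t)\Big\}.
\end{equation}

\section{Main results}
The first theorem holds for finite samples. Its constants do not depend on the sample sizes, the entry times or the stopping rule.

\head{Theorem 1: Any accrual pattern and any stopping rule}
\textit{Let $q,\alpha\in(0,1)$ and $P\in\PK$.}

\smallskip\noindent
\textit{(a) There are $c_1,C_1>0$, depending only on $K,q,\alpha$, such that with probability at least $1-\alpha$, simultaneously for all $t$,}
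\[
P\in\mathcal C(t)\qquad\textit{and}\qquad \sup_{Q\in\mathcal C(t)}\ \sup_{0\le u\le q}|R_Q(u)-R_P(u)|\le C_1e^{-c_1M(t)} .
\]
\textit{(b) There are $c_2,C_2>0$, depending only on $P,K,q$, such that for every stopping time $\tau$ and every valid interval $I$ for $R_P(q)$ or for $\theta_P$, the length $|I|$ satisfies}
\[
P\Big(M(\tau)\le x,\ \ |I|<c_2\,\frac{\eps}{\rho}\,e^{-C_2x}\Big)\le 2\alpha+\eps\qquad\textit{for all }x\ge0,\ 0<\eps<1 .
\]

\medskip
The proof is in Appendices A and B. Since the curves are increasing, the distance in (a) over all of $[0,1]$ is at most $C_1e^{-c_1M(t)}+1-R_P(q)$, for every $q$. Hence the whole curve, and with it $\theta_P$, is recovered when $M(\tau)\to\infty$. This is possible even if the fraction of patients with an event tends to zero. By (b), it is impossible when $M(\tau)$ stays bounded, however many events have been observed.

\medskip
We next describe exactly what is learned at a bounded level of maturity. This requires a measure of how well one curve imitates another early on. Define the \emph{contact} of $P$ and $Q$ as
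\[
\kappa(P,Q)=\liminf_{u\downarrow0}\ u\log\frac1{|R_Q(u)-R_P(u)|}\ \in[0,\infty].
\]
Roughly, the curves separate like $e^{-\kappa/u}$. We also need a refinement of $M(t)$. For $t>0$, let $\Gamma(t)$ be the value of the linear program
\begin{equation}\label{Gamma}
\Gamma(t)=\inf\Big\{\int u\,\nu(\rd u):\ \int\log\frac{F_A(s)+u}{|F_A(s)-u|}\,\nu(\rd u)\ge\log^+N(t-s)\ \text{ for }0<s\le t\Big\},
\end{equation}
where $\nu$ runs over the measures on $(0,F_A(t)]$. Lemma 4 shows that
\begin{equation}\label{GM}
\frac{M(t)}{\pi}\ \le\ \Gamma(t)\ \le\ \min\Big\{\frac{M(t)}2,\ \frac{F_A(t)\log^+N(t)}{\pi}\Big\}.
\end{equation}

Consider a sequence of trials, indexed by $n$, with true pair $P$. Write $\|\cdot\|_\infty$ for the supremum norm on $[0,1]$. For $Q\in\PK$ we distinguish two opposite situations.
\begin{itemize}
\item $Q$ is \emph{excluded} if, for some $\eta>0$, there are tests of the hypothesis $\{Q'\in\PK:\|R_{Q'}-R_Q\|_\infty\le\eta\}$ whose size tends to zero and whose power at $P$ tends to one.
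\item $Q$ is \emph{hidden} if there are $Q_n\in\PK$ with $\|R_{Q_n}-R_Q\|_\infty\to0$ such that the total variation distance between the laws of the data under $Q_n$ and under $P$ tends to zero.
\end{itemize}
If $Q$ is hidden, then for every $\eta$ the power of any test of this hypothesis is asymptotically no larger than its size.

\head{Theorem 2: The exact threshold}
\textit{Let $P,Q\in\PK$. Consider trials with arbitrary entry times that satisfy (\ref{bal}) with a common $\rho$. Let the $n$th trial be analysed at a time $t_n>0$ with $F_A(t_n)\to0$, and let $\Gamma_n$ be its value of $\Gamma(t_n)$.}

\smallskip\noindent
\textit{(a) If $\liminf\Gamma_n>\kappa(P,Q)$, then $Q$ is excluded.}

\smallskip\noindent
\textit{(b) If $\limsup\Gamma_n<\kappa(P,Q)$, then $Q$ is hidden.}

\bigskip
The proof is in Appendix C. The design enters through one number and the alternative through another, and neither number depends on $K$. The tests in (a) are obtained from (\ref{C}), so this simple confidence set attains the exact threshold. A direct comparison of $e^{-\kappa/u}$ with the sampling error $N^{-1/2}$ would suggest the threshold $M/2$. The true threshold can be smaller, because a vanishing change of $R_Q$ can bring it much closer to $R_P$ on the observed range.

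\medskip
We now turn to the design of Jonker and Teerenstra (2023). Each arm has $n$ patients. Their entry times are independent, with distribution function $G_n$, and are independent of the survival times. The analysis is held at the time $\hat t$ of the $d$th event in the two arms together, where $d=d_n<2n$. Let $p=d/(2n)$, and let $t_p$ be the calendar time at which the expected number of events is $d$. We assume that, for constants $C_0$ and $\beta>0$,
\begin{equation}\label{reg}
G_n(t)\le C_0\,G_n(t/2)\ \text{ for all }n\text{ and }t>0,\qquad \lim_{s\downarrow0}\frac{F_A(\lambda s)}{F_A(s)}=\lambda^\beta\ \text{ for all }\lambda>0 .
\end{equation}
The first condition allows uniform accrual over periods of any length, as well as a polynomial start-up. The second holds for exponential and Weibull distributions.

\head{Theorem 3: Event-driven interim analysis}
\textit{Let $P\in\PK$ and $\alpha<1/2$. Suppose that (\ref{reg}) holds and that $d\to\infty$, and put}
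\[
L_n=\{1-S_A(t_p)\}\log d .
\]
\textit{(a) Valid intervals for $\theta_P$ whose length tends to zero in probability exist if and only if $L_n\to\infty$. In that case there are also valid bands for $R_P$ on $[0,1]$ whose width tends to zero in probability.}

\smallskip\noindent
\textit{(b) Let $L_n\to L<\infty$. Then $Q\in\PK$ is excluded if $L>\pi\,\kappa(P,Q)$, and hidden if $L<\pi\,\kappa(P,Q)$.}

\smallskip\noindent
\textit{(c) Let $L_n\to L<\infty$ and $0<\eps<1/2$. There is $K_0=K_0(P,L,\eps)$ such that for $K\ge K_0$ every valid interval for $\theta_P$ contains $[\eps,1-\eps]$ with probability at least $1-2\alpha-o(1)$, and every level $\alpha$ test of $\{Q\in\PK:\theta_Q\le1/2\}$ has power at most $\alpha+o(1)$ at $P$.}

\bigskip
The proof is in Appendix D. If a non-vanishing fraction of the patients has been enrolled at time $t_p$, then $1-S_A(t_p)$ is of the order of $p$, and the condition in (a) reads
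\[
p\log n\to\infty .
\]
Part (c) applies, for instance, to exponential survival times with hazard ratio $0.63$. The log-rank test then rejects with probability tending to one. Yet the data cannot be distinguished from those of a trial in which almost every treated patient fares worse than a randomly chosen control.

\section{In practice}
At the design stage, $M(t_p)$ can be computed from the anticipated control curve and accrual rate. The maximum in (\ref{M}) also suggests a value of $\delta$. A small $\delta$ looks far along the curve with few patients, a large $\delta$ does the opposite, and Theorem 1 shows on which scale the two should be compared.

\subsubsection*{An application}
Table 1 gives $M(t_p)$ for the eight scenarios of Jonker and Teerenstra (2023, Table 1), with $N(\delta)$ replaced by its expectation. The maximizing $\delta$ lies between $0.2\,t_p$ and $0.5\,t_p$. The index orders the scenarios quite differently from the number of events: scenario 1, with 68 events, has a larger index than scenario 8, with 228. The constants in Theorem 1 are not sharp, so these values do not provide a numerical cut-off for maturity.

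\begin{table}[h]
\centering\footnotesize
\begin{tabular}{|l|cccccccc|}
\hline
scenario &1&2&3&4&5&6&7&8\\
\hline
control median (months) &6&6&36&36&6&36&36&36\\
accrual (patients per month) &4&20&4&20&20&4&20&20\\
$t_p$ (months) &27&10&53&27&16&82&33&41\\
events $d$ &68&68&68&102&152&152&152&228\\
\hline
$M(t_p)$ &2.6&1.9&1.8&1.4&2.8&2.6&1.7&2.1\\
\hline
\end{tabular}
\caption{The maturity index for exponential survival, uniform accrual and 1:1 allocation.}
\end{table}

During the trial the index can be estimated by $\hat M(t)=\max_{k\le N(t)}\mathbb F_{A,k}(t-e_k)\log k$. Whenever $P\in\mathcal C(t)$, the error is at most $\sup_k\eps_k\log k$, which depends only on $\alpha$. Because Theorem 1(a) holds at all times simultaneously, the analysis may be held when $\hat M$ first reaches a chosen level, without loss of coverage.

\section{Summary and Discussion}
We have given a necessary and sufficient condition for interim data to determine the treatment effect in a heterogeneous population, and an exact description of what early data can exclude. Power is governed by the drop of the curve times the number of patients. Maturity is governed by the drop times the logarithm of that number. This gives a theoretical basis to the advice of Jonker and Teerenstra (2023) to plan for the height of the curves as well as for the number of events.

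The negative results remain true in every model that contains $\PK$. The positive results do depend on (\ref{model}) and (\ref{mom}). They do not cover a cured fraction, or general changes over time in the effect on an individual patient. We have considered administrative censoring only. The exact constants concern analyses at which the drop of the curve tends to zero. For a fixed drop, Theorem 1 determines the exponent of the rate only up to a constant factor.

\section*{Appendices: proofs}
\subsection*{Notation}
Let $\HH=\{z\in\mathbb C:\re z>0\}$. The letters $c$ and $C$ denote positive constants that may change from line to line. By (\ref{mom}), the mean $m_j=\E Z_j$ lies between $1/K$ and $\sqrt K$. The function $\Phi_j$ is analytic on $\HH$, where
\begin{equation}\label{taylor}
|1-\Phi_j(z)|\le1,\qquad|\Phi_j''(z)|\le K,\qquad|\Phi_j(z)-m_jz|\le K|z|^2/2 .
\end{equation}

We use standard facts from potential theory (Ransford, 1995, Chapters 3 and 4). For $v>0$, let $\omega_v(w)=(2/\pi)\re\arcsin(vw)$ on $\HH\setminus[1/v,\infty)$, and let $\omega_v=1$ on $[1/v,\infty)$. This is the harmonic measure of the half-line. It is continuous and superharmonic on $\HH$, nondecreasing on $(0,\infty)$, and at least $2vw/\pi$ for $0<w\le1/v$. By the extended minimum principle, every superharmonic $W\ge0$ on $\HH$ satisfies
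\begin{equation}\label{minp}
W\ge\lambda\ \text{ on }[1/v,\infty)\quad\Longrightarrow\quad W\ge\lambda\,\omega_v\ \text{ on }\HH .
\end{equation}

\subsection*{Appendix A: Proof of Theorem 1(a)}
The key point is that all curves $R_P$ extend analytically to one disc that is tangent to the imaginary axis at the origin. Put $r=1/(5K^3)$ and $w_0=1/(2r)$, and let
\[
D=\{u\in\mathbb C:|u-r|<r\}=\{u:\re(1/u)>w_0\}.
\]
We may assume that $q\ge1/2$.

\head{Lemma 1: Analytic extension}
\textit{There is $r_1=r_1(K,q)>0$ such that, for every $P\in\PK$, the curve $R_P$ extends analytically to $\Omega=D\cup\{u:\mathrm{dist}(u,[r,q])<r_1\}$, with $|1-R_P|\le1$ on $\Omega$. Moreover $R_P$ is Lipschitz on $[0,q]$, with a constant that depends only on $K$ and $q$.}

\medskip\noindent\textbf{Proof.}
Let $u\in D$, so that $|u|^2<2r\re u$. The closed disc $\{z:|m_Az-u|\le\frac12\re u\}$ lies in $\HH$. On this disc $|z|\le\frac32K|u|$, and (\ref{taylor}) gives
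\[
|\Phi_A(z)-m_Az|\le\tfrac98K^3|u|^2<\tfrac9{20}\re u .
\]
By Rouch\'e's theorem the equation $\Phi_A(z)=u$ has exactly one root inside the disc, and the root is simple. By uniqueness and the implicit function theorem it depends analytically on $u$. For real $u$ it is real, by symmetry. So $\Phi_A^{-1}$ extends to an analytic map from $D$ to $\HH$.

For real $z>0$ we have $\Phi_A(z)\le\sqrt Kz$ and $1-\Phi_A(z)\le\E(zZ_A)^{-1}\le K/z$. Hence, for $u_0\in[r,q]$, the point $z_0=\Phi_A^{-1}(u_0)$ lies in $[r/\sqrt K,\,K/(1-q)]$. By Markov's inequality, $1/(4K)\le Z_A\le2\sqrt K$ with probability at least $1/2$. Therefore $\Phi_A'(z)=\E Z_Ae^{-zZ_A}\ge c_0$ on $[0,K/(1-q)]$, for some $c_0=c_0(K,q)>0$. Let $r_0=\min\{r/(2\sqrt K),\,c_0/K\}$. On the circle $|z-z_0|=r_0$,
\[
|\Phi_A(z)-u_0-\Phi_A'(z_0)(z-z_0)|\le Kr_0^2/2\le c_0r_0/2 .
\]
Rouch\'e's theorem now extends $\Phi_A^{-1}$ to the disc $|u-u_0|<r_1:=c_0r_0/2$, again with values in $\HH$.

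The intersection of two discs with real centres is either empty, or connected and contains a real interval. The extensions therefore agree. Composition with $\Phi_B$ proves the first claim. Finally, $R_P'\le\sqrt K/c_0$ on $[0,q]$. \QED

\head{Proof of Theorem 1(a)}
Let $\mathcal E$ be the event that $\sup_s|\mathbb F_{j,k}(s)-F_j(s)|<\eps_k$ for all $j$ and $k$. By the Dvoretzky-Kiefer-Wolfowitz inequality (Massart, 1990), each of these conditions fails with probability at most $2e^{-2k\eps_k^2}=\alpha/(4k^2)$. So $P(\mathcal E)\ge1-\alpha$. On $\mathcal E$ we have $P\in\mathcal C(t)$ for all $t$. From now on we work on $\mathcal E$ and fix $Q\in\mathcal C(t)$.

\step{The observed range}
For $1\le k\le N(t)$ put $u_k=F_A(t-e_k)$. If $u=F_A(s)\le u_k$, then $|F_j^Q(s)-F_j(s)|\le2\eps_k$ for both arms, and
\[
|R_Q(u)-R_P(u)|\le|R_Q(F_A(s))-R_Q(F_A^Q(s))|+|F_B^Q(s)-F_B(s)| .
\]
Suppose that also $u\le1/4$. If $F_A^Q(s)\le1/2$, the first term is at most $C\eps_k$ by Lemma 1. Otherwise $2\eps_k>1/4$ and the same bound is trivial. Thus
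\begin{equation}\label{obs}
|R_Q(u)-R_P(u)|\le C\eps_k\qquad\text{for }0\le u\le\min(u_k,1/4).
\end{equation}

\step{From the observed range to $[0,r]$}
By Lemma 1 the function
\begin{equation}\label{g}
g(w)=\tfrac12(R_Q-R_P)\Big(\frac1{w+w_0}\Big)
\end{equation}
is analytic on $\HH$, and $|g|\le1$. We may assume that $g\not\equiv0$ and $M(t)>0$. Choose $k$ with $M(t)=u_k\log k$, and put $v=ru_k/2$. By (\ref{obs}), $|g|\le Ck^{-1/3}$ on $[1/v,\infty)$, with $C\ge1$. So (\ref{minp}) gives
\[
-\log|g|\ge\tfrac13\omega_v\log k-\log C .
\]
For real $w\ge w_0$ we have $\omega_v(w)\ge2vw_0/\pi=u_k/(2\pi)$. Hence $|R_Q-R_P|\le Ce^{-M(t)/(6\pi)}$ on $[0,r]$.

\step{From $[0,r]$ to $[0,q]$}
The harmonic measure of $[r/2,r]$ in the domain $\Omega\setminus[r/2,r]$ is bounded below on $(r,q]$ by a positive constant that depends only on $K$ and $q$. Since $|R_Q-R_P|\le2$ on $\Omega$, the two-constants theorem completes the proof. \QED

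\subsection*{Appendix B: Proof of Theorem 1(b)}
Let $\mathcal V$ be the set of analytic functions $V$ on $\HH$ that are real on $(0,\infty)$ and satisfy $V(0+)=0$ and
\[
\|V\|:=\max_{0\le i\le4}\ \sup_{z\in\HH}\,(1+|z|)^2|V^{(i)}(z)|<\infty .
\]

\head{Lemma 2: Laplace inversion}
\textit{Every $V\in\mathcal V$ can be written as $V(z)=-\int_0^\infty e^{-zx}h(x)\,\rd x$, where $h$ is real, $\int h=0$ and $|h(x)|\le C\|V\|(1+x)^{-4}$.}

\medskip\noindent\textbf{Proof.}
Put $h(x)=-(2\pi i)^{-1}\int_{\re z=a}e^{xz}V(z)\,\rd z$. This is real, and by Cauchy's theorem it does not depend on $a>0$. Letting $a\to\infty$ shows that $h(x)=0$ for $x<0$. Four integrations by parts express $x^4h(x)$ as the same integral with $V^{(4)}$ in place of $V$. Letting $a\downarrow0$ gives $(1+x^4)|h(x)|\le C\|V\|$. The representation follows by Fourier inversion, and $\int h=-V(0+)=0$. \QED

\medskip
A frailty distribution such as a point mass cannot be perturbed by a signed density. The next lemma removes this obstacle. We add the same type of compound Poisson term (cf.\ Aalen, 1992) to the frailty in both arms. This can be absorbed in the unknown baseline hazard, so the law of the data does not change.

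\head{Lemma 3: Room for perturbations}
\textit{Every $P\in\PK$ has a representation (\ref{model}), (\ref{mom}), with transforms denoted by $\Psi_A,\Psi_B$, for which there are $x_0,\eta>0$ with the following property. If $V\in\mathcal V$ and $\|V\|\le\eta$, then $\Psi_B(z)+e^{-x_0z}V(z)=1-\E e^{-zZ}$ for a positive variable $Z$ that satisfies (\ref{mom}).}

\medskip\noindent\textbf{Proof.}
Start from any representation that satisfies (\ref{mom}). Let $X_1,X_2,\ldots$ be independent with density $3(1+x)^{-4}$ on $(0,\infty)$. Given $Z_j$, let $J$ be Poisson with mean $\eps Z_j$, with $(Z_j,J)$ independent of the $X_i$. Put $Z_j^*=Z_j+X_1+\cdots+X_J$. Then
\[
\Psi_j(z):=1-\E e^{-zZ_j^*}=\Phi_j(\psi(z)),\qquad\psi(z)=z+\eps(1-\E e^{-zX_1}).
\]
So $Z_A^*$, $Z_B^*$ and the baseline $\psi^{-1}\circ\Lambda$ also represent $P$. We have $Z_j^*\ge Z_j$ and $\E(Z_j^*)^2=(1+\eps/2)^2\E Z_j^2+\eps\E Z_j$. Hence (\ref{mom}) holds for a small $\eps>0$, which we fix.

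Choose $x_0>0$ such that the event $\{J=1,\,Z_B\le x_0\}$ has positive probability. The law of $Z_B^*$ then dominates the measure $c(1+x)^{-4}\rd x$ on $(x_0,\infty)$. Add to this law the signed measure $h(x-x_0)\rd x$ on $(x_0,\infty)$, with $h$ from Lemma 2. For small $\|V\|$ the result is a probability measure, and it has the required transform. The two moments in (\ref{mom}) change by $O(\|V\|)$, so the strict inequalities persist. \QED

\head{Proof of Theorem 1(b)}
Take the representation of $P$ from Lemma 3. For $b\ge1$ and $\gamma>0$, let
\begin{equation}\label{V}
V(z)=\gamma\,\frac{z^8}{(1+z)^{10}}\,e^{-b/z},\qquad\Delta(z)=e^{-x_0z}V(z).
\end{equation}
On $\HH$ the $i$th derivative of $e^{-b/z}$ is bounded by $Cb^i\max(1,|z|^{-2i})$. Hence $\|V\|\le C\gamma b^4$. If $\gamma b^4$ is small, replacing $\Psi_B$ by $\Psi_B+\Delta$ defines a pair $Q\in\PK$ with
\[
F_A^Q=F_A,\qquad R_Q-R_P=\Delta\circ\Psi_A^{-1}\ge0 .
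\]

\step{The distance between the laws of the data}
Let $t_x=\sup\{t:M(t)\le x\}$, which may be infinite. Then $\{M(\tau)\le x\}=\{\tau\le t_x\}$. We measure follow-up time by $z=\Psi_A^{-1}(F_A(s))$. Since $\Psi_A$ is concave, $1/\Psi_A(z)\le a(1+1/z)$ with $a=1/\Psi_A(1)$. By (\ref{bal}), $N_B\le2\rho\max(N,1)$. So at time $t_x$ the number of patients in arm $B$ whose potential follow-up reaches $z$ is at most
\[
2\rho\,e^{x/F_A(s)}\le2\rho\,e^{ax}e^{ax/z}.
\]
For one patient in arm $B$ with potential follow-up $z_i$, the total variation distance between the laws of the observation under $P$ and $Q$ is at most $\int_0^{z_i}|\Delta'|$. Arm $A$ contributes nothing. Take $b=1+ax$ and sum over the patients. The distance between the laws of all data at time $t_x$ is at most
\[
2\rho\,e^{ax}\int_0^\infty e^{b/z}|\Delta'(z)|\,\rd z\le C\rho\gamma b\,e^{ax}.
\]
With $\gamma=c(\eps/\rho)b^{-4}e^{-ax}$ and $c$ small, this is at most $\eps$, and $\|V\|\le\eta$.

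\step{The distance between the effects}
By (\ref{V}), $R_Q-R_P\ge c(\eps/\rho)e^{-Cx}$ on $[q/2,q]$. Hence, for suitable $c_2$ and $C_2$, both $R_Q(q)-R_P(q)$ and $\theta_P-\theta_Q$ are at least $l=c_2(\eps/\rho)e^{-C_2x}$.

Consider the event that $\tau\le t_x$, $|I|<l$, and $I$ contains the value of the parameter under $P$. This event is determined by the data at time $t_x$, and on it $I$ misses the value under $Q$. Its probability is therefore at most $\alpha$ under $Q$, and at most $\alpha+\eps$ under $P$. Adding the probability that $I$ misses the value under $P$ gives the result. \QED

\subsection*{Appendix C: Proof of Theorem 2}
We work in the variable $w=1/u$. For $v=F_A(t)$ and a measure $\nu$ on $(0,v]$, define
\[
\ell(w)=\log^+N\big(t-F_A^{-1}(1/w)\big)\quad(w\ge1/v),\qquad U^\nu(w)=\int\log\Big|\frac{1+uw}{1-uw}\Big|\,\nu(\rd u)\quad(w\in\HH).
\]
The function $\ell$ is bounded and nondecreasing, and $\ell(w)\le M(t)w$. The integrand of $U^\nu$ is the Green function of $\HH$ with pole $1/u$. If $\int u\,\rd\nu<\infty$, then $U^\nu$ is a nonnegative superharmonic function, and $U^\nu(w)/w\to2\int u\,\rd\nu$ as $w\downarrow0$. The constraint in (\ref{Gamma}) says that $U^\nu\ge\ell$ on $[1/v,\infty)$. For the $n$th trial we write $v_n$ and $\ell_n$.

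\head{Lemma 4: The role of $\Gamma$}
\textit{Let $W:\HH\to[0,\infty]$ be continuous and superharmonic, with $W\ge\ell$ on $[1/v,\infty)$. Then $W(w)\ge2\Gamma(t)w$ for $0<w<1/v$. Moreover, (\ref{GM}) holds.}

\medskip\noindent\textbf{Proof.}
Replacing $W$ by $\min(W,\sup\ell)$, we may assume that $W$ is bounded. Let $U=W$ on $[1/v,\infty)$. On the rest of $\HH$, which is simply connected, let $U$ be the bounded harmonic function with boundary values $W$ on the half-line and $0$ on the imaginary axis. Then $U$ is continuous, and $0\le U\le W$ by the minimum principle.

At a point of the half-line, the mean of $U$ over a small circle is at most the mean of $W$, and hence at most the value of $W=U$ at the centre. So $U$ is superharmonic on $\HH$. Its greatest harmonic minorant is bounded and vanishes on the imaginary axis, so it is zero. By the Riesz decomposition, $U=U^\nu$ for a measure $\nu$ on $(0,v]$. This measure is admissible in (\ref{Gamma}). For $0<w<1/v$ the integrand of $U^\nu(w)$ is at least $2uw$, and therefore
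\[
W(w)\ge U^\nu(w)\ge2w\int u\,\rd\nu\ge2\Gamma(t)w .
\]

The upper bounds in (\ref{GM}) follow by taking $W=M(t)\re w$ and $W=\omega_v\log^+N(t)$ and letting $w\downarrow0$. For the lower bound, let $M(t)=u_k\log k>0$ and let $\nu$ be admissible. Then $U^\nu\ge\log k$ on $[1/u_k,\infty)$, so $U^\nu\ge\omega_{u_k}\log k$ by (\ref{minp}). Dividing by $w$ and letting $w\downarrow0$ gives $\int u\,\rd\nu\ge M(t)/\pi$. \QED

\head{Proof of Theorem 2(a)}
Choose $a<\infty$ and $\lambda\in(0,1)$ with $\kappa(P,Q)<a<\lambda\liminf\Gamma_n$. By the definition of $\kappa$, there are $u_*\in(0,r)$ and $\eta>0$ such that
\begin{equation}\label{gap}
|R_Q(u_*)-R_P(u_*)|>2e^{-aw_*}+\eta,\qquad\text{where }w_*=1/u_*-w_0 .
\end{equation}
Fix $\alpha$ and work on the event $\mathcal E$ of Appendix A. Let $Q'\in\mathcal C(t_n)$, and define $g$ by (\ref{g}) with $Q'$ in place of $Q$. We have $\eps_k\le Ck^{-\lambda/2}$. So, once $v_n\le1/4$, (\ref{obs}) gives
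\[
|g(w)|\le Ce^{-\lambda\ell_n(w+w_0)/2}\le Ce^{-\lambda\ell_n(w)/2}\qquad\text{for }w\ge1/v_n ,
\]
where $C\ge1$ does not depend on $n$ or $Q'$. If $g\not\equiv0$, apply Lemma 4 to $W=(2/\lambda)(\omega_{v_n}\log C-\log|g|)$. This yields
\[
-\log|g(w_*)|\ge\lambda\Gamma_nw_*-\omega_{v_n}(w_*)\log C .
\]
Since $\omega_{v_n}(w_*)\to0$, the right side exceeds $aw_*$ for large $n$. By (\ref{gap}), $\|R_{Q'}-R_Q\|_\infty>\eta$ then holds for all $Q'\in\mathcal C(t_n)$.

Reject the hypothesis when it is disjoint from $\mathcal C(t_n)$. This test has size at most $\alpha$, and for large $n$ its power at $P$ is at least $1-\alpha$. As $\eta$ does not depend on $\alpha$, we may let $\alpha$ tend to zero slowly with $n$. \QED

\medskip
For part (b) we must reproduce the difference between two curves on the observed range, to within the sampling error, by a perturbation that is uniformly small. This is the main step of the proof. We use the following case of Theorem 4.4.2 in H\"ormander (1990), in which integrals are with respect to area. If $\varphi$ is subharmonic on an open subset of $\mathbb C$ and $\int|y|^2e^{-\varphi}<\infty$, then the equation $\bar\partial k=y$ has a locally square integrable solution, in the sense of distributions, with
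\begin{equation}\label{hor}
\int|k|^2e^{-\varphi}(1+|w|^2)^{-2}\le\int|y|^2e^{-\varphi}.
\end{equation}

\head{Lemma 5: Approximation by small functions}
\textit{Suppose that $v_n\to0$ and $\limsup\Gamma_n<b<\infty$. Let $f$ be analytic on a half-plane $\{\re w>w_1\}$ and real for real $w$, with $|f(w)|\le Ce^{-b\re w}$. Then there are $\delta_n\to0$ and analytic functions $g_n$ on $\HH$, real on $(0,\infty)$, such that for large $n$}
\begin{align}
|g_n(w)|&\le\delta_n|w|^{-10}&&\textit{for }\re w\ge1,\label{small}\\
|(f-g_n)(w)|+|(f-g_n)'(w)|&\le\delta_nw^{-10}e^{-\ell_n(w)/2}&&\textit{for real }w\ge1/v_n.\label{close}
\end{align}

\noindent\textbf{Proof.}
Choose $a>\limsup\Gamma_n$ and $\lambda>1$ with $\lambda^2a<b$. For large $n$ there is an admissible $\nu_n$ with $\int u\,\rd\nu_n\le a$. Put $U_n=U^{\nu_n}$.

\step{A bound on the potential}
Let $w\in\HH$ satisfy $\re(w^2)\le2/v_n$. The same inequality holds at each point $\zeta$ of the horizontal segment from the imaginary axis to $w$. On this segment $|1-u^2\zeta^2|\ge1-2v_n$ for all $u\le v_n$. The integrand of $U_n$ vanishes on the imaginary axis, and its horizontal derivative is $\re\{2u/(1-u^2\zeta^2)\}$. Hence, for large $n$,
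\begin{equation}\label{Ub}
U_n(w)\le\frac{2a\re w}{1-2v_n}\le2\lambda a\re w\qquad\text{if }\re(w^2)\le2/v_n .
\end{equation}

\step{Cutting off $f$ and restoring analyticity}
Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\chi_n(w)=\chi(v_n\re(w^2))$ for $w\in\HH$. On the support of $\chi_n$ we have
\begin{equation}\label{supp}
\re w\ge\max\big(v_n^{-1/2},\,|w|/\sqrt2\big).
\end{equation}
For large $n$, therefore, $\chi_nf$ is a smooth function on $\HH$ when extended by zero. Further, $|\bar\partial\chi_n|\le C|w|$, and (\ref{Ub}) applies wherever $\bar\partial\chi_n\ne0$. At such points
\[
|f|^2e^{\lambda U_n}\le Ce^{-2(b-\lambda^2a)\re w}.
\]
Together with (\ref{supp}), this shows that
\[
I_n:=\int_\HH|f\,\bar\partial\chi_n|^2e^{\lambda U_n}|1+w|^{24}+\int_\HH|\chi_nf|^2|1+w|^{20}\ \longrightarrow\ 0 .
\]
Apply (\ref{hor}) on $\HH$, with $y=f\,\bar\partial\chi_n$ and the subharmonic weight $\varphi=-\lambda U_n-24\log|1+w|$. Since $1+|w|^2\le|1+w|^2$ on $\HH$, we obtain $k_n$ with
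\begin{equation}\label{kn}
\bar\partial k_n=f\,\bar\partial\chi_n,\qquad\int_\HH|k_n|^2e^{\lambda U_n}|1+w|^{20}\le I_n .
\end{equation}
The function $g_n=\chi_nf-k_n$ satisfies $\bar\partial g_n=0$, so it is analytic after a change on a null set. As $U_n\ge0$, we have $\int_\HH|g_n|^2|1+w|^{20}\le4I_n$. The mean value inequality on discs of radius one gives (\ref{small}) with $\delta_n=CI_n^{1/2}$.

\step{The error on the half-line}
Fix a real $w\ge1/v_n$, and let $B$ be the disc of radius one about $w$. For large $n$ we have $\chi_n=1$ on $B$, so that $k_n=f-g_n$ is analytic there. Since $\ell_n$ is nondecreasing, $U_n\ge\ell_n(w)$ on $[w,\infty)$. By (\ref{minp}), $U_n(\zeta)\ge\ell_n(w)\,\omega_1(\zeta/w)$.

For $\zeta\in B$ we have $|\zeta/w-1|\le v_n$, and $\omega_1$ is continuous with $\omega_1(1)=1$. So $\lambda U_n\ge\ell_n(w)$ on $B$ for large $n$, uniformly in $w$. Now (\ref{kn}) gives
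\[
\int_B|f-g_n|^2\le I_n\,w^{-20}e^{-\ell_n(w)} .
\]
The value and the derivative of an analytic function at the centre of $B$ are bounded by a constant times its $L^2(B)$ norm. This proves (\ref{close}). Finally, replace $g_n(w)$ by $\{g_n(w)+\overline{g_n(\bar w)}\}/2$. This makes it real on the axis and preserves both bounds. \QED

\head{Proof of Theorem 2(b)}
Choose a finite $b$ with $\limsup\Gamma_n<b<\kappa(P,Q)$. Apply Lemma 3 to $Q$, which gives $\Psi_A$, $\Psi_B$, $x_0$ and $\eta$. Let $m=\Psi_A'(0+)$.

\step{The function to be approximated}
By (\ref{taylor}) there is $w_2\ge2$ such that $|1/\Psi_A(z)-1/(mz)|\le w_2$ for all sufficiently small $z\in\HH$. We use the variable
\[
w=w_2+\frac1{mz},
\]
which maps $z\in\HH$ onto $\{\re w>w_2\}$. For small real $z>0$ and $u=\Psi_A(z)$ we have
\begin{equation}\label{uw}
w-2w_2\le1/u\le w .
\end{equation}
If $\re w$ is large, then $z$ is small and $\re(1/\Psi_A(z))\ge\re w-2w_2>w_0$, that is, $\Psi_A(z)\in D$. By Lemma 1, the function
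\[
f(w)=(mz)^2e^{x_0z}\,(R_P-R_Q)(\Psi_A(z))
\]
is therefore analytic and bounded on a closed half-plane $\{\re w\ge w_1\}$.

The function $e^{bw}f(w)$ is bounded on the line $\re w=w_1$. By (\ref{uw}) and the choice of $b$, it is also bounded on $[w_1,\infty)$. It grows at most exponentially. The Phragm\'en-Lindel\"of theorem, applied in each of the two quadrants, shows that it is bounded on the half-plane. So Lemma 5 applies to $f$.

\step{The alternatives}
Put $V_n(z)=(w-w_2)^2g_n(w)$ for $z\in\HH$. By Cauchy's estimates, (\ref{small}) holds up to a constant for the first four derivatives of $g_n$ on $\{\re w\ge2\}$. Since $\rd/\rd z=-m(w-w_2)^2\,\rd/\rd w$, for $0\le i\le4$ we get
\[
|V_n^{(i)}(z)|\le C\delta_n|w-w_2|^2|w|^{2i-10}\le C\delta_n\Big|\frac{w-w_2}{w}\Big|^2=\frac{C\delta_n}{|1+mw_2z|^2}.
\]
Also $V_n(0+)=0$. Hence $V_n\in\mathcal V$ and $\|V_n\|\to0$. For large $n$, Lemma 3 provides $Q_n\in\PK$ with transforms $\Psi_A$ and $\Psi_B+e^{-x_0z}V_n$, and with baseline $\Psi_A^{-1}\circ F_A$. Its control distribution is the true $F_A$, and $\|R_{Q_n}-R_Q\|_\infty\le\|V_n\|\to0$.

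\step{The distance between the laws of the data}
Only arm $B$ matters. Measure follow-up time by $z=\Psi_A^{-1}(F_A(s))$. All potential follow-up times are then at most $\bar z_n=\Psi_A^{-1}(v_n)$, which tends to zero. Under $P$ the survival time in arm $B$ has distribution function $H=R_P\circ\Psi_A$. Under $Q_n$ it has distribution function $H+\Delta_n$, where, because $\Psi_B=R_Q\circ\Psi_A$,
\[
\Delta_n(z)=e^{-x_0z}(w-w_2)^2(g_n-f)(w),\qquad0<z\le\bar z_n .
\]
On this range $w\ge1/u\ge1/v_n$, by (\ref{uw}). So (\ref{close}) gives
\[
|\Delta_n'(z)|\le C\delta_ne^{-\ell_n(w)/2}\le C\delta_ne^{-\ell_n(1/u)/2}.
\]
Near zero, $H'$ and $1-H$ are bounded away from zero. For a patient with potential follow-up $z_i$, the chi-square distance between the two laws of the observation is therefore
\[
\int_0^{z_i}\frac{(\Delta_n')^2}{H'}+\frac{\Delta_n(z_i)^2}{1-H(z_i)}\le C\int_0^{z_i}(\Delta_n')^2 ,
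\]
where we used $\Delta_n(0)=0$ and the Cauchy-Schwarz inequality. At most $2\rho\,e^{\ell_n(1/u)}$ patients of arm $B$ have $z_i\ge z$. The sum of the chi-square distances is thus at most $C\rho\,\delta_n^2\bar z_n$, which tends to zero. This sum bounds the squared Hellinger distance between the laws of all data. Hence the total variation distance tends to zero. \QED

\subsection*{Appendix D: Proof of Theorem 3}
We first show that a high contact puts no restriction on the long-term effect if the moment bound is allowed to be large.

\head{Lemma 6: Alternatives with high contact}
\textit{Let $P\in\PK$, $a<\infty$, $\theta_0\in(0,1)$ and $\eps>0$. There are $K'$ and $Q\in\mathcal P_{K'}$ with $\kappa(P,Q)>a$ and $|\theta_Q-\theta_0|<\eps$.}

\medskip\noindent\textbf{Proof.}
Take independent frailties $Z_A,Z_B$ that represent $P$. Then $\theta_P=\E\{Z_A/(Z_A+Z_B)\}$, and the same formula holds for any other pair. Choose $\lambda>0$ with $\E\{Z_A/(Z_A+\lambda Z_B)\}=\theta_0$. Let
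\[
V(z)=(1-\lambda)\,z\,\Big\{1-\Big(\frac z{1+z}\Big)^8e^{-1/z}\Big\}^3 .
\]
Its first four derivatives are bounded on $\HH$ near zero, and at infinity it is analytic and $O(z^{-2})$. So $V\in\mathcal V$, and Lemma 2 gives $V(z)=\int(1-e^{-zx})h(x)\rd x$. Let $h^+$ and $h^-$ be the positive and negative parts of $h$. For $\eta,\sigma>0$ define
\begin{align*}
\psi_A(z)&=z+\eta\,\frac{\sigma z}{1+\sigma z}+\eta\int(1-e^{-zx/\eta})\,h^-(x)\,\rd x,\\
\psi_B(z)&=\lambda z+\eta\,\frac{\sigma z}{1+\sigma z}+\eta\int(1-e^{-zx/\eta})\,h^+(x)\,\rd x .
\end{align*}
As in Lemma 3, $\Phi_A\circ\psi_A$ and $\Phi_B\circ\psi_B$ are the transforms of frailties obtained by adding compound Poisson terms to $Z_A$ and to $\lambda Z_B$. The middle terms correspond to exponential jumps with mean $\sigma$. All jumps have finite second moments, so these frailties and the baseline $\Lambda$ define a pair $Q$ in some $\mathcal P_{K'}$.

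The expected number of jumps in arm $j$ is at most $\eta(1+\int|h|)m_j$, whatever the value of $\sigma$. We can therefore fix $\eta$ so small that $|\theta_Q-\theta_0|<\eps$ for every $\sigma$.

As $z\downarrow0$ we have $V(z)=(1-\lambda)z+O(e^{-1/z})$, and hence
\[
\psi_B(z)-\psi_A(z)=(\lambda-1)z+\eta V(z/\eta)=O(e^{-\eta/z}).
\]
For $u=\Phi_A(\psi_A(z))$ it follows that
\[
R_Q(u)-R_P(u)=\Phi_B(\psi_B(z))-\Phi_B(\psi_A(z))=O(e^{-\eta/z}).
\]
Moreover $u/z\to m_A\psi_A'(0+)\ge m_A\eta\sigma$. So $\kappa(P,Q)\ge m_A\eta^2\sigma$, which exceeds $a$ for large $\sigma$. \QED

\head{Proof of Theorem 3}
Put $F=F_A+F_B$. The expected number of events by time $t$ is
\[
\mu_n(t)=n\int_{[0,t]}F(t-e)\,\rd G_n(e).
\]
This function is continuous and strictly increasing. The number of events is a sum of independent indicators, so its variance is at most $\mu_n(t)$. Since $F_B/F_A\to m_B/m_A$ at zero, $F$ satisfies the second condition in (\ref{reg}). For $\lambda>1$ we have $F(\lambda t-e)\ge F(\lambda(t-e))$. Hence there is $t(\lambda)>0$, not depending on $n$, such that
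\begin{equation}\label{grow}
\mu_n(\lambda t)\ge\lambda^{\beta/2}\mu_n(t)\qquad\text{for }t\le t(\lambda).
\end{equation}

\step{Part (b)}
Since $d\to\infty$ and $L<\infty$, both $v=F_A(t_p)$ and $t_p$ tend to zero. By (\ref{grow}) and Chebyshev's inequality, $\hat t/t_p\to1$ in $P$-probability. Further,
\[
nG_n(t_p/2)F(t_p/2)\le d\le nG_n(t_p)F(t_p).
\]
With (\ref{reg}), this shows that $nG_n(\lambda t_p)$ is of exact order $d/v$ for each fixed $\lambda>0$. As $v\log v\to0$, we obtain $v\log\{nG_n(\lambda t_p)\}\to L$.

Fix a small $\eps>0$. We compare the actual trial with two trials in which all patients enter at time zero. The small one has $\lfloor nG_n(\eps t_p)/2\rfloor$ patients per arm and is analysed at time $(1-2\eps)t_p$. The large one has $\lceil2nG_n((1+\eps)t_p)\rceil$ patients per arm and is analysed at time $(1+\eps)t_p$. All three trials use initial segments of the same two infinite sequences $T_{j,1},T_{j,2},\ldots$, assigned in order of entry. When all patients enter at time zero, the bounds in (\ref{GM}) coincide. So $\pi\Gamma$ tends to $(1-2\eps)^\beta L$ in the small trial and to $(1+\eps)^\beta L$ in the large one.

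Suppose that $L>\pi\kappa(P,Q)$. For small $\eps$, Theorem 2(a) provides tests in the small trial. In the actual trial, reject if the patients of the small trial have entered by time $\eps t_p$, if $\hat t\ge(1-\eps)t_p$, and if the test in the small trial rejects. This rule uses only the data at time $\hat t$. Its size is at most that of the test in the small trial. The first two conditions hold with $P$-probability tending to one, so its power tends to one.

Suppose that $L<\pi\kappa(P,Q)$. For small $\eps$, Theorem 2(b) provides $Q_n$ for the large trial. Consider the event that $\hat t\le(1+\eps)t_p$ and that all patients who have entered by time $(1+\eps)t_p$ belong to the large trial. This event is determined by the entry times and the data of the large trial. Its probability tends to one under $P$, and hence under $Q_n$. On this event the data at time $\hat t$ are a function of the entry times and the data of the large trial. So $Q$ is hidden in the actual trial.

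\step{Part (c)}
Lemma 6 gives two pairs whose contact with $P$ exceeds $L/\pi$, one with $\theta_Q<\eps$ and one with $\theta_Q>1-\eps$. Choose $K_0$ such that $\mathcal P_{K_0}$ contains both pairs and $P$. For $K\ge K_0$ both pairs are hidden, by (b), and the corresponding sequences satisfy $\theta_{Q_n}\to\theta_Q$. A valid interval contains $\theta_{Q_n}$ with probability at least $1-\alpha$ under $Q_n$, and hence with probability at least $1-\alpha-o(1)$ under $P$. Applying this to both sequences proves the first claim. The first sequence eventually lies in the null hypothesis, which proves the second.

\step{Part (a)}
Suppose that $L_n\not\to\infty$, and pass to a subsequence on which $L_n\to L<\infty$. The pair $Q\in\PK$ defined by (\ref{V}), with $b$ large and $\gamma$ small, has $\theta_Q<\theta_P$ and $\kappa(P,Q)\ge b\,\Psi_A'(0+)>L/\pi$. It is hidden by (b). As in (c), a valid interval then contains both $\theta_P$ and $\theta_{Q_n}$ with probability at least $1-2\alpha-o(1)$. So its length does not tend to zero in probability.

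Conversely, let $L_n\to\infty$. Define $t'$ by $\mu_n(t')=d/2$. By Chebyshev's inequality, $P(\hat t\ge t')\to1$. Using (\ref{grow}) with $\lambda=4^{1/\beta}$, we find $t'\ge\min\{t(\lambda),\,t_p/\lambda\}$. By (\ref{reg}) this implies $F_A(t'/2)\ge cF_A(t_p)$. Also $nG_n(t'/2)\ge nG_n(t')/C_0\ge d/(4C_0)$. Therefore, with probability tending to one,
\[
M(\hat t)\ge F_A(t'/2)\log^+N(t'/2)\ge c\,F_A(t_p)\log\frac d{8C_0}\ \longrightarrow\ \infty .
\]
Apply Theorem 1(a) conditionally on the entry times, with a level $\alpha_n\le\alpha$ that tends to zero and a quantile $q_n$ that tends to one, both sufficiently slowly. The envelope of $\{R_Q:Q\in\mathcal C(\hat t)\}$ is a valid band. By the remark after Theorem 1, its width on $[0,1]$ tends to zero in probability. Integrating the band gives the interval for $\theta_P$. \QED

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
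\item Aalen, O.O. (1992). Modelling heterogeneity in survival analysis by the compound Poisson distribution. \textit{Annals of Applied Probability} 2, 951--972.
\item Brown, H.J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.
\item Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. \textit{Review of Economic Studies} 49, 403--409.
\item Gebski, V., Gar\`es, V., Gibbs, E. and Byth, K. (2018). Data maturity and follow-up in time-to-event analyses. \textit{International Journal of Epidemiology} 47, 850--859.
\item H\"ormander, L. (1990). \textit{An Introduction to Complex Analysis in Several Variables}, 3rd edition. North-Holland.
\item van Houwelingen, H.C., van de Velde, C.J.H. and Stijnen, T. (2005). Interim analysis on survival data: its potential bias and how to repair it. \textit{Statistics in Medicine} 24, 2823--2835.
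\item Jonker, M.A. and Teerenstra, S. (2023). How mature are survival data at the time of an interim analysis in a clinical trial with a survival outcome? arXiv:2305.04103.
\item Klaassen, C.A.J. and Lenstra, A.J. (2000). Zero information in the two-sample mixed proportional hazards model. Working paper, University of Amsterdam.
\item Massart, P. (1990). The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. \textit{Annals of Probability} 18, 1269--1283.
\item Orlitsky, A., Suresh, A.T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. \textit{Proceedings of the National Academy of Sciences} 113, 13283--13288.
\item Pan, H. and Cai, Z. (2026). Interim monitoring as an information-time alignment problem: the WCR framework for time-to-event trials. arXiv:2606.15445.
\item Ransford, T. (1995). \textit{Potential Theory in the Complex Plane}. Cambridge University Press.
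\item Schoenfeld, D.A. (1983). Sample-size formula for the proportional-hazards regression model. \textit{Biometrics} 39, 499--503.
\item Vaupel, J.W., Manton, K.G. and Stallard, E. (1979). The impact of heterogeneity in individual frailty on the dynamics of mortality. \textit{Demography} 16, 439--454.
\item Yin, A.O., Amoaba, K., Salifu, Z., Ihlamur, Y., Alican, F. and Griffin, B. (2026). Drift or immaturity? Correcting for maturity matters; learning a young cohort's own speed rarely helps. arXiv:2611.34991.
\end{list}

\end{document}
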